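# Near-linear time approximation of global minimizers for Potts and non-Lipschitz regularized denoising in every dimension

Claude

*Autonomous unpublished manuscript*

We study least squares denoising of a scalar image on a cubic grid of any fixed dimension $d$, with the penalty $\varphi(|x_i-x_j|^p)$ on every pair of neighbouring pixels. Here $0<p<1$ and $\varphi$ is any nondecreasing concave function with $\varphi(0)=0$. It may jump at zero, so the Potts (piecewise constant Mumford–Shah) model is included. For every $\varepsilon>0$ we give a randomized algorithm whose expected objective value is at most $1+\varepsilon$ times the global minimum. For $n$ pixels and input numbers of $O(\log n)$ bits, it uses $n(\log n)^{C}$ arithmetic operations and penalty evaluations, where $C$ depends only on $\varepsilon$, $d$ and $p$. For $p=1$ the same holds when the image is restricted to a fixed number of equally spaced grey levels. The best published ratio that we know for the Potts model is 2. The main tool is a geometric packing theorem, which lets the energy of the current iterate predict the interfaces of a near-optimal solution at all scales.

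*Key words*: nonconvex regularization; Potts model; global optimization; approximation scheme; Carleson packing

*MSC subject classification*: Primary: 90C26, 68W25; secondary: 49Q20, 94A08

---

## 1. Introduction

Let $\Omega=\{0,\dots,N-1\}^d$ with $d\ge2$, let $n=N^d$, and let $E$ be the set of pairs of pixels at distance one. Our subject is the problem

$$\min_{x\in\mathbb R^\Omega}\ f(x):=\|x-g\|^2+R(x),\qquad R(x):=\sum_{ij\in E}\varphi(|x_i-x_j|^p). \tag{1}$$

Here $0<p\le1$, and $\varphi:\mathbb R_+\to\mathbb R_+$ is nondecreasing and concave with $\varphi(0)=0<\varphi(1)$. We take $g\in\mathbb Z^\Omega$; rational data reduce to this case by scaling. A constraint $x\in[l,u]^\Omega$ satisfied by $g$ can be added freely, because clipping does not increase $f$.

Problem (1) is the denoising case of the image restoration models of Nikolova et al. [19] and Chen et al. [11]. It covers the $\ell_p$ penalty and its compositions with the logistic, fraction, hard thresholding, SCAD and MCP functions. Since $\varphi$ may jump at zero, it also covers the Potts model

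$$\min_x\ \|x-g\|^2+\lambda\,\#\{ij\in E: x_i\ne x_j\},$$

which is the discrete piecewise constant model of Mumford and Shah [18].

Bian and Chen [6] analyse a general class of problems with concave regularizers. They derive stationarity conditions and lower bounds for local minimizers, and they prove strong NP-hardness when the data term contains an arbitrary matrix. They leave the computation of global minimizers for further study. For arbitrary matrices, approximation is hard as well (Alexeev and Ward [1], Chen et al. [12]). These reductions use the freedom to choose the matrix, so they do not settle what can be achieved for (1). Algorithmic work on such models has concentrated on local methods; see Merino et al. [17] for a recent example.

On a line, dynamic programming solves problems of Mumford–Shah type exactly (Chambolle [8]). For $d\ge2$, the published global guarantees that we know come from metric labeling with a finite label set. They are a factor 2 for the Potts penalty (Boykov et al. [7], Kleinberg and Tardos [15]) and a factor $2+\sqrt2$ for the truncated linear penalty (Chekuri et al. [10]). Planar graphs admit approximation schemes for multiway cut (Bateni et al. [5]), which has no data term at each vertex, and for maximization versions of labeling (Fox-Epstein et al. [14]). Neither gives a relative error bound for (1). General energy minimization with three labels has no constant factor approximation even on planar graphs, unless P = NP (Li et al. [16]).

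We prove that (1) has an approximation scheme in every dimension. Let $b\ge2$ satisfy

$$n\le2^b,\qquad \|g\|_\infty\le2^b,\qquad 2^{-b}\le\varphi(1)\le2^b. \tag{2}$$

For $p<1$, Theorem 2 computes a random $x$ with $\mathbb Ef(x)\le(1+\varepsilon)\min f$ in $n\,b^{C(\varepsilon,d,p)}$ operations. The exponent does not depend on $\varphi$, and in particular not on the regularization parameter. For $p=1$ the theorem treats integer-valued images, with an exponent that also depends on the ratio of the largest to the smallest price of a jump. Arithmetic, comparisons, random bits and evaluations of the penalty have unit cost.

The difficulty is as follows. A randomly shifted dissection, as in Arora [2], describes a solution on each box by boundedly many numbers. An interface is then misplaced a little at each of $\log n$ scales, and these errors add up. Interfaces cannot simply be straightened. In the Potts model, a long interface of low contrast can profit from running exactly along many small objects, which are themselves worth creating only because it does so.

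We therefore describe solutions on cells that are adapted to the energy distribution of the current iterate $v$. Where that energy is sparse, interfaces can be moved onto a dyadic grid at little cost. Where it is dense, it locates them. Theorem 1 bounds the prediction errors, summed over all scales, by a constant times $f(v)$.

Several ideas are borrowed. The dissection is from Arora [2], and the shifting argument from Baker [3]. Rao and Smith [20] removed a logarithm from Arora's scheme by means of an auxiliary structure of weight comparable to the optimum. Bartal et al. [4] split off dense regions, as we do in Section 3.2. Our packing estimates are in the spirit of David and Semmes [13], and the count of short intervals on lines follows Cheeger et al. [9]. To our knowledge, the adapted cells and Theorem 1 are new.

Section 2 proves the structure theorem. Section 3 derives the algorithm and removes the auxiliary assumptions.

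Throughout, $\psi(t)=\varphi(|t|^p)$ and $\kappa=\psi(1)$. The minima of $f$ over $\mathbb R^\Omega$ and $\mathbb Z^\Omega$ are $f^*$ and $f^*_{\mathbb Z}$. The open Euclidean ball is $B(z,r)$, volume is $|\cdot|$, and $\ell(Q)$ is the side of a cube $Q$. The letters $C$ and $c$ denote positive constants that depend only on $d$, and in Section 3.3 also on $p$.

## 2. Structure of near-optimal solutions

In this section $0<p\le1$. We fix an iterate $v$, construct cells from it, and show that some near-optimal solution is almost constant on these cells.

### 2.1. Preliminaries

The function $\psi$ is even and subadditive. On $\mathbb R_+$ it is nondecreasing and concave, and

$$\psi(st)\ge s^p\psi(t)\ge s\,\psi(t)\qquad(0\le s\le1). \tag{3}$$

**Lemma 1.** *Let $X\subset\mathbb R$ be locally finite and unbounded in both directions, with gaps at most $q$. There is a random map $T:\mathbb R\to X$ that fixes $X$, moves points by at most $q$, and satisfies*

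$$\mathbb E\psi(Ts-Tt)\le\psi(s-t),\qquad \mathbb E(Tt-a)^2\le(t-a)^2+q^2\,1_{t\notin X}\qquad(s,t,a\in\mathbb R).$$

*Proof.* Draw one uniform $\xi\in[0,1)$. If $t\in[t_0,t_1)$ for consecutive points $t_0,t_1$ of $X$, put $Tt=t_1$ when $\xi<(t-t_0)/(t_1-t_0)$, and $Tt=t_0$ otherwise. Then $T$ is monotone and $\mathbb ETt=t$, so $\mathbb E|Ts-Tt|=|s-t|$. Jensen's inequality gives the first bound. The second is a variance bound. □

The next two assumptions are removed in Section 3.

**Assumption 1.** *$N=2^L$, the vectors $g,v\in\mathbb Z^\Omega$ have entries in $[-A,A]$ for a positive integer $A$, and $\psi(A)\le\beta\kappa$.*

The case $N=1$ is trivial, so let $N\ge2$. Define the energy of $v$ at pixel $i$ by

$$\mu_i=\kappa^{-1}\Big((v_i-g_i)^2+\sum_{j:\,ij\in E}\psi(v_i-v_j)\Big).$$

**Assumption 2.** *There is $K\ge1$ such that $\sum_{i\in Q}\mu_i\le K\ell(Q)^{d-1}$ for every dyadic cube $Q\subset\Omega$.*

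We identify pixel $i$ with the cube $i+[0,1)^d$, whose centre is $c_i$, and we regard $\mu$ as a measure with mass $\mu_i$ at $c_i$. Images and measures are extended to $\mathbb R^d$ by reflection in the faces of $[0,N]^d$. They are then $2N$-periodic, and $\|\cdot\|$ applied to a measure denotes its mass in one period. Thus $\|\mu\|\le Cf(v)/\kappa$.

For $w\in\mathbb Z^\Omega$, let $\nu=\nu_w$ be surface measure on the faces across which $w$ changes. Then $\|\nu\|\le CR(w)/\kappa$. We call the values of $w$ labels. For a bounded open convex set $U$,

$$\min_a|\{z\in U:w(z)\ne a\}|\le C\,\frac{(\operatorname{diam}U)^{d+1}}{|U|}\,\nu(U). \tag{4}$$

Indeed, for fixed $h$, the points $z$ with $z,z+h\in U$ and $w(z)\ne w(z+h)$ have volume at most $|h|\nu(U)$. Integrating over $|h|\le\operatorname{diam}U$ gives (4).

### 2.2. Adapted cells

At level $k$ we write $\ell=2^k$. Let $\mathcal N_k=(2^k/16d)\mathbb Z^d$, and define the corridor

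$$T_k(y,y')=\{z:\operatorname{dist}(z,[y,y'])<\ell/8\}\cup B(y',3\ell).$$

For $0\le k<L$ and $y\in\mathcal N_k$, let $\pi_k(y)$ minimize $\mu(T_k(y,y'))$ over all $y'\in\mathcal N_{k+1}$ with $|y'-y|\le139\ell$. Ties are broken lexicographically. Each pixel follows the path

$$y_0(i)=c_i,\qquad y_{k+1}(i)=\pi_k(y_k(i)),$$

which satisfies $|y_k(i)-c_i|\le139\cdot2^k$.

**Definition 1.** Two pixels $i,j$ belong to the same *cell of level $k$* if they lie in the same dyadic cube of side $2^k$ and $y_k(i)=y_k(j)$. Let $\operatorname{err}_k(x)$ be the least number of entries of $x$ that must be changed to make $x$ constant on each cell of level $k$, and put

$$\operatorname{Err}(x)=\sum_{k=0}^L2^{-k}\operatorname{err}_k(x).$$

A dyadic cube of side $2^k$ contains at most $C$ cells of level $k$. At that level we need $O(n2^{-kd})$ corridors, each containing $O(2^{kd})$ pixel centres. Hence all cells are computed in $O(nL)$ operations. Note also that $\operatorname{Err}(x+x')\le\operatorname{Err}(x)+\operatorname{Err}(x')$.

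### 2.3. Sampling where the energy is sparse

The following construction is used only in the analysis. Fix $w\in\mathbb Z^\Omega$, a number $\eta\in(0,1]$, and a number $M$ that is sufficiently large in terms of $d$.

Call $B(y,t)$ *sparse* if $t=2^k/64>d$ for some $k\le L$ and $\mu(B(y,4t))<\eta\,\nu(B(y,t))$. Put

$$\rho(z)=\max\Big\{d,\ \sup_{B(y,t)\text{ sparse}}(2t-|z-y|)\Big\},\qquad Z=\{\rho>d\}.$$

The function $\rho$ is periodic and 1-Lipschitz, and $\rho\le\max\{d,N/32\}$. On the period torus, select disjoint sparse balls greedily in order of decreasing radius. Their fourfold enlargements cover $Z$, so the mass of $Z$ in one period satisfies

$$\mu(Z)\le\eta\|\nu\|. \tag{5}$$

Draw $\xi$ uniformly from $[1,2]$. Call a dyadic cube of side $\ell\ge2$ *admissible* if $\ell\le\xi\rho/M$ at its centre. The *blocks* are the maximal admissible cubes, together with the pixels lying in no admissible cube.

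The cube $\Omega$ is not admissible, so every block has a parent, and this parent is not admissible. For $z$ within distance $300d\ell$ of a block of side $\ell$, it follows that

$$\frac{\xi\rho(z)}M\le2\ell\Big(1+\frac CM\Big),\qquad\text{and}\qquad \frac{\xi\rho(z)}M\ge\ell\Big(1-\frac CM\Big)\ \text{ if }\ell\ge2. \tag{6}$$

In particular, blocks of side at least 2 lie in $Z$.

For each side length $\ell$, independently draw one uniform offset in $\{0,\dots,\ell-1\}^d$. Define $w'$ to be constant on each block, with the value that $w$ takes at that offset in the block.

**Lemma 2.** *Suppose Assumption 1 holds. Let $u\in[-A,A]^\Omega$ minimize $f$ over $\mathbb Z^\Omega$, and let $w=u-v$. Then $\mathbb E\|w'\|^2\le4f(v)$ and*

$$\mathbb Ef(v+w')\le f^*_{\mathbb Z}+C\big(\beta/M+\sqrt\eta\big)f(v).$$

*Proof.* Since $f(u)\le f(v)$, we have $\|w\|^2\le4f(v)$ and $\kappa\|\nu\|\le Cf(v)$. Sampling preserves the expected sum of squares on each block, which gives the first claim.

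Let $\bar w$ be the blockwise mean of $w$. Given $\xi$, the expected data term of $v+w'$ exceeds that of $u$ by $2\langle v-g,\bar w-w\rangle$. The vector $\bar w-w$ vanishes outside $Z$ and has norm at most $\|w\|$. By (5), the excess is at most

$$2\sqrt{\kappa\mu(Z)}\,\|w\|\le C\sqrt\eta\,f(v).$$

Let $E_1$ be the set of edges that touch a block of side at least 2. The other edges have the same cost for $v+w'$ as for $u$. We claim that

$$\mathbb E\sum_{ij\in E_1}\psi(w'_i-w'_j)\le\sum_{ij\in E_1}\psi(w_i-w_j)+C\beta\kappa\|\nu\|/M. \tag{7}$$

Edges inside blocks contribute nothing on the left. Two adjacent blocks of the same side $\ell\ge2$ are joined by $\ell^{d-1}$ edges. Apply subadditivity along the straight path between their sample pixels. After averaging and multiplying by $\ell^{d-1}$, an edge between the two blocks receives weight 1. The $m$th edge of a row inside a block receives weight at most $m/\ell$ from the next block in that direction, and at most $(\ell-m)/\ell$ from the preceding one. Pairs of equal size therefore contribute at most the first term on the right of (7).

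Now take adjacent blocks of different sizes, the larger of side $\ell$. By (6), the smaller has side $\ell/2$. Moreover, $\xi\rho/M=\ell(1+O(1/M))$ on a ball $U$ of radius $C\ell$ that contains both. By (4), their samples differ with probability at most $C\ell^{1-d}\nu(U)$. Since $\psi(4A)\le4\beta\kappa$, the expected cost of this pair is at most $C\beta\kappa\nu(U)$.

A fixed point $z$ lies in at most $C$ such balls. It lies in none unless $\xi\rho(z)/M$ is within a factor $1+C/M$ of a power of two, and this event has probability at most $C/M$. This proves (7).

Applying subadditivity twice on $E_1$ now gives

$$\mathbb ER(v+w')\le R(u)+2\kappa\mu(Z)+C\beta\kappa\|\nu\|/M.$$

Together with (5), this proves the lemma. □

### 2.4. The packing estimate

Again let $w\in\mathbb Z^\Omega$ be arbitrary. Let $\sigma_r(z)$ be the fraction of unit vectors $e$ for which $w$ is nonconstant on both $[z,z+re]$ and $[z,z-re]$. Call $z$ *$r$-good* if $\sigma_r(z)\le1/10$. At such a point, $w$ is constant on at least $9/20$ of the rays of length $r$. So the label $w(z)$ fills at least $9/20$ of every ball $B(z,r')$ with $r'\le r$.

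Call a ball *mixed* if no label fills more than $2/3$ of it. Fix a power of two $\Lambda>601$ with $\frac9{20}(1-600/\Lambda)^d>\frac13$. The preceding observation gives:

$$\text{if }B(z,600\ell)\text{ contains two }\Lambda\ell\text{-good points with different labels, then }B(z,\Lambda\ell)\text{ is mixed.} \tag{8}$$

For $0\le k<L$ and $\ell=2^k$, let $O_k$ be the set of points $z$ for which $B(z,\ell/16)$ is not mixed and $B(z,\Lambda\ell)$ is mixed. Define the measure

$$\omega_k=\ell^{-1}\sigma_{\Lambda\ell}(z)\,dz+\eta^{-1}\mu|_{O_k}+\nu|_{\{\ell/64\le\rho\le4M\ell\}}.$$

Its three terms record thin features of $w$, energy lying near but off an interface, and interfaces whose value of $\rho$ is comparable to the current scale.

**Lemma 3.** *Under Assumptions 1 and 2,*

$$\sum_{k<L}\|\omega_k\|\le C\,(K/\eta+\log M)\,(\|\mu\|+\|\nu\|).$$

*Proof.* All integrals are over one period. Fix a direction $e$, and let $l(z)$ be the length of the interval around $z$ between consecutive jumps of $w$ on the line $z+\mathbb Re$. Assigning each bounded interval to its first endpoint gives $\int l(z)^{-1}dz\le\|\nu\|$. The direction $e$ is counted in $\sigma_r(z)$ only if $l(z)\le2r$. Summing over dyadic $r$ and averaging over $e$, we obtain

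$$\sum_{k<L}2^{-k}\int\sigma_{\Lambda2^k}(z)\,dz\le C\|\nu\|. \tag{9}$$

This bounds the first terms of the $\omega_k$.

Write $16\Lambda=2^m$. Fix $z$ and let $k$ run through one residue class modulo $m$. The larger radius $\Lambda2^k$ for one value of $k$ is the smaller radius for the next. Hence the number of $k$ with $z\in O_k$ exceeds by at most one the number of $k$ for which $B(z,\ell/16)$ is mixed and $B(z,\Lambda\ell)$ is not.

For a $k$ of the latter kind, (8) shows that the $\Lambda\ell$-good points of $B(z,\ell/16)$ share one label. At least a third of this ball is therefore not good, and $\int_{B(z,\ell/16)}\sigma_{\Lambda\ell}\ge c\ell^d$. Assumption 2 gives $\mu(B(z',\ell/16))\le CK\ell^{d-1}$ for all $z'$. Integrating with respect to $\mu$ and using (9),

$$\sum_k\mu(O_k)\le m\|\mu\|+CK\sum_k2^{-k}\int\sigma_{\Lambda2^k}\le m\|\mu\|+CK\|\nu\|.$$

Finally, each point belongs to at most $C\log M$ of the sets $\{2^k/64\le\rho\le4M2^k\}$. □

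Put $\theta=2^{-d-2}$ and $B_k(i)=B(c_i,300\cdot2^k)$. The next lemma shows that the path of a pixel keeps its label wherever $\omega_k$ is small.

**Lemma 4.** *There is $\gamma=\gamma(d)>0$ with the following property. Let $k<L$ and $\ell=2^k$, and suppose that $\rho(c_i)\le3M\ell$ and $\omega_k(B_k(i))\le\gamma\ell^{d-1}$. If a label $a$ fills at least $1-\theta$ of $B(y_k(i),\ell)$, then it fills at least $1-\theta$ of $B(y_{k+1}(i),2\ell)$.*

*Proof.* Write $y=y_k(i)$, $y^+=y_{k+1}(i)$ and $\mathcal B=B_k(i)$, and let good mean $\Lambda\ell$-good. We take $\gamma$ small enough for each of the finitely many requirements below. Since $\int_{\mathcal B}\sigma_{\Lambda\ell}\le\gamma\ell^d$, the points of $\mathcal B$ that are not good have volume at most $10\gamma\ell^d$.

Call a good point of $\mathcal B$ *foreign* if its label is not $a$. If there is no foreign point, the conclusion follows from $B(y^+,2\ell)\subset\mathcal B$. So assume that one exists.

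*Step 1: no foreign point lies in $B(y,\ell/2)$.* Otherwise its label would fill at least $\frac9{20}2^{-d}>\theta$ of $B(y,\ell)$.

*Step 2: no segment between foreign points meets $B(y,\ell/4)$.* Suppose that $z_0,z_1$ are foreign and $(1-s)z_0+sz_1\in B(y,\ell/4)$ with $s\in[0,1]$. Let $F_j$ be the part of $B(z_j,\ell/4)$ where $w\ne a$. Then $|F_j|\ge c\ell^d$.

For $\zeta_j\in F_j$, put $z=(1-s)\zeta_0+s\zeta_1$ and $h=\zeta_1-\zeta_0$. Then $z\in B(y,\ell/2)$ and $|h|\le601\ell$. By Step 1, either $z$ is not good or $w(z)=a$. In the second case, the direction of $h$ is counted in $\sigma_{\Lambda\ell}(z)$. The map $(\zeta_0,\zeta_1)\mapsto(z,h)$ preserves volume, so

$$c^2\ell^{2d}\le|F_0||F_1|\le C\gamma\ell^{2d}.$$

This is false for small $\gamma$.

*Step 3: there is a corridor without foreign points.* We find $y^*$ with $|y^*-y|\le138\ell$ such that

$$W=\{z:\operatorname{dist}(z,[y,y^*])<\ell/4\}\cup B(y^*,6\ell)$$

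contains no foreign point. If $B(y,6\ell)$ contains none, take $y^*=y$. Otherwise let $z_0\in B(y,6\ell)$ be foreign, and take $y^*=z_0+24(y-z_0)$. Every point of $W$ has the form $z_0+s(z-z_0)$ with $1\le s\le24$ and $z\in B(y,\ell/4)$, so Step 2 applies. In both cases $W\subset\mathcal B$.

*Step 4: the chosen corridor has little energy.* Choose $y'\in\mathcal N_{k+1}$ with $|y'-y^*|\le\ell/16$. For $z\in T_k(y,y')$, the ball $B(z,\ell/16)$ lies in $W$. It has label $a$ outside a set of volume at most $10\gamma\ell^d$, so it is not mixed.

On the other hand, $B(z,600\ell)$ contains $\mathcal B$. It therefore contains a foreign point and, by Step 1, a good point with label $a$. By (8), $z\in O_k$. Thus $T_k(y,y')\subset O_k\cap\mathcal B$, and the definition of $\pi_k$ gives

$$\mu(T_k(y,y^+))\le\mu(T_k(y,y'))\le\eta\gamma\ell^{d-1}. \tag{10}$$

*Step 5: the chosen corridor has few jumps.* Put $t=\ell/64$ and

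$$U_1=\{z:\operatorname{dist}(z,[y,y^+])<\ell/16\},\qquad U_2=B(y^+,2\ell).$$

Cover $(U_1\cup U_2)\cap\{\rho<t\}$ by at most $C$ balls of radius $t$ centred in that set. If the set is nonempty, then $t>d$. None of these balls is sparse, because $\rho\ge2t$ at the centre of a sparse ball of radius $t$. Their fourfold enlargements lie in $T_k(y,y^+)$. By (10), each ball has $\nu$-measure at most $\gamma\ell^{d-1}$.

On the rest of $U_1\cup U_2$ we have $t\le\rho\le4M\ell$, so $\nu\le\omega_k$ there. Altogether $\nu(U_1\cup U_2)\le C\gamma\ell^{d-1}$.

By (4), each $U_j$ carries a single label outside a set of volume $C\gamma\ell^d$. For $U_1$ this label is $a$, by Step 1 and the inclusion $B(y,\ell/16)\subset U_1$. Since $U_1\cap U_2\supset B(y^+,\ell/16)$, the label of $U_2$ is also $a$. □

**Lemma 5.** *Under Assumptions 1 and 2, every $w\in\mathbb Z^\Omega$ satisfies*

$$\mathbb E\operatorname{Err}(w')\le C\,(K/\eta+\log M)\,(\|\mu\|+\|\nu_w\|).$$

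*Proof.* Condition on $\xi$, which fixes the blocks. Put $\alpha_k(i)=2^{k(1-d)}\omega_k(B_k(i))$.

Let pixel $i$ lie in a block of side $\ell=2^{k_0}$, and let $a(i)$ be a most frequent label of $w$ in $B_{k_0}(i)$. By (6) and $\rho\ge d$, we have $\ell/64\le\rho\le3M\ell$ on this ball, so $\nu\le\omega_{k_0}$ there. By (4), the other labels occupy volume at most $C\alpha_{k_0}(i)\ell^d$ in it. This has two consequences.

First, $\mathbb P(w'_i\ne a(i))\le C\alpha_{k_0}(i)$. Second, after decreasing $\gamma$ if necessary, $\alpha_{k_0}(i)\le\gamma$ implies that $a(i)$ fills at least $1-\theta$ of $B(y_{k_0}(i),\ell)$. Hence, if $k>k_0$ and $\alpha_j(i)\le\gamma$ for $k_0\le j<k$, Lemma 4 shows that $a(i)$ is the unique most frequent label in $B(y_k(i),2^k)$.

Now assign a value to each cell of level $k$. If its dyadic cube lies in a block, use the value of $w'$ on that block; this makes no error. Otherwise, all its pixels have $k_0<k$, and we use a most frequent label of $w$ in $B(y_k(i),2^k)$. The probability of an error at $i$ is at most $C\sum_{j<k}\alpha_j(i)$. Since $\sum_i\alpha_j(i)\le C2^j\|\omega_j\|$,

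$$\mathbb E\operatorname{Err}(w')\le C\sum_k2^{-k}\sum_{j<k}2^j\|\omega_j\|\le C\sum_j\|\omega_j\|.$$

Lemma 3 completes the proof. □

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon>0$. There are $C_1=C_1(\varepsilon,d,\beta,K)$ and a random $x\in\mathbb Z^\Omega$ such that $\|x\|_\infty\le3A$, $\|x-v\|_\infty^2\le C_1\kappa$, and*

$$\mathbb Ef(x)\le f^*_{\mathbb Z}+\varepsilon f(v),\qquad \mathbb E\big[\kappa\operatorname{Err}(x)+\kappa\operatorname{Err}(v)+\|x-v\|^2\big]\le C_1f(v).$$

*Proof.* Take $u$ and $w$ as in Lemma 2, and put $x=v+w'$. Choosing $\eta$ small and $M$ large gives the bound on $\mathbb Ef(x)$. Replacing $u_i$ by $g_i$ cannot decrease $f$, so $(u_i-g_i)^2\le2d\psi(2A)\le4d\beta\kappa$. Assumption 2 gives $(v_i-g_i)^2\le K\kappa$. Since $\|w'\|_\infty\le\|w\|_\infty\le2A$, both uniform bounds follow.

Lemma 5 bounds $\mathbb E\operatorname{Err}(w')$. Apply the same construction with $v$ in place of $w$. Each jump face of $v$ contributes at least 1 to $\mu$ at both adjacent pixel centres, so $\nu_v(B(y,t))\le\mu(B(y,4t))$ for $t>d$. There are then no sparse balls, and $v'=v$. Lemma 5 therefore bounds $\operatorname{Err}(v)$ as well. Subadditivity of $\operatorname{Err}$ and the first claim of Lemma 2 finish the proof. □

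## 3. Computational complexity

An *$\varepsilon$-improvement* of $v$ is a random $\hat x\in\mathbb Z^\Omega$ with

$$\mathbb Ef(\hat x)\le f^*_{\mathbb Z}+\varepsilon f(v).$$

We always clip $\hat x$ to $[\min g,\max g]$. We compute improvements under successively weaker assumptions and then iterate. In Propositions 1 and 2, $b\ge2$ need only satisfy $n,\kappa\le2^b$.

### 3.1. Dynamic programming on the cells

**Proposition 1.** *Under Assumptions 1 and 2, an $\varepsilon$-improvement can be computed in $n\,b^{C_2}$ operations, where $C_2=C_2(\varepsilon,d,\beta,K)$.*

*Proof.* Take $x$ and $C_1$ from Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$. Let $S\ge\max\{4,C_1\}$ be an integer, to be chosen below, and put $J=\max\{L,\lceil\log_2\kappa\rceil\}$. For $L<k\le J$, the cells of level $k$ are those of level $L$. Define

$$\Delta_k=\sqrt{S\kappa/2^k},\qquad q_k=\max\{1,\lfloor\Delta_k/S\rfloor\}.$$

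Then $q_J=1$. Let $m_k\in\mathbb Z^\Omega$ take a most frequent value of $v$ on each cell of level $k$.

*The algorithm.* Draw $h$ uniformly from $\{0,\dots,S2^J-1\}^d$. For $k<J$, the *boxes* of level $k$ are the nonempty intersections of $\Omega$ with the cubes $h+S2^k(j+[0,1)^d)$, $j\in\mathbb Z^d$. The only box of level $J$ is $\Omega$. The boxes form a tree, and each meets at most $CS^d$ cells of its level. For an edge $e$, let $k(e)$ be the first level at which its ends share a box. Then $\mathbb P(k(e)>k)\le1/(S2^k)$.

Each box $U$ of level $k$ receives a list of integers. It consists of the list of its parent, if any, and all multiples of $q_k$ within $2\Delta_k$ of a value of $m_k$ on $U$. Since $q_k\ge\Delta_k/2S$, every list has at most $CS^{d+1}(J+1)$ entries.

A *state* of $U$ is a function from $U$ to its list that is constant on the intersection of $U$ with each cell of level $k$. States for all boxes define vectors $s^0,\dots,s^J\in\mathbb Z^\Omega$. The algorithm minimizes

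$$F(s)=\|s^0-g\|^2+\sum_{e=ij\in E}\Big[\psi\big(s_i^{k(e)}-s_j^{k(e)}\big)+\sum_{k<k(e)}\big(\psi(s^k_i-s^{k+1}_i)+\psi(s^k_j-s^{k+1}_j)\big)\Big]$$

and returns $s^0$. By subadditivity, $f(s^0)\le F(s)$.

Each term of $F$ involves one box, or one box and its parent. Dynamic programming on the tree therefore finds the minimum. There are at most $(CS^{d+1}(J+1))^{CS^d}$ states per box and $J\le b+1$, which gives the operation count.

It remains to exhibit states with a small value of $F$.

*Comparison vectors.* On each cell of level $k$, let $r^k$ take a most frequent value of $x$. If this value is farther than $\Delta_k$ from $m_k$, replace it by $m_k$. Since $\|x-v\|_\infty\le\Delta_0$, we have $r^0=x$.

In a cell where a replacement occurs, every pixel has a minority value of $x$, or has $v_i\ne m_k(i)$, or has $|x_i-v_i|>\Delta_k$. Also $\sum_k2^{-k}1_{|t|>\Delta_k}\le2t^2/\kappa$. Hence

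$$D:=\kappa\sum_{k=0}^J2^{-k}\#\{i:r^k_i\ne x_i\}\le C\big(\kappa\operatorname{Err}(x)+\kappa\operatorname{Err}(v)+\|x-v\|^2\big).$$

Since $\psi(x_i-r_i^k)\le6\beta\kappa$, subadditivity gives

$$F(r)\le f(x)+18\beta\kappa\sum_{e\in E}\ \sum_{i\in e}\ \sum_{1\le k\le k(e)}1_{r^k_i\ne x_i}.$$

Averaging over $h$ yields $\mathbb E_hF(r)\le f(x)+C\beta D/S$.

*Rounding into the lists.* Start from $s=r$ and process the levels $k=J-1,\dots,0$. For each box $U$ of level $k$, apply Lemma 1 to the set

$$X=q_k\mathbb Z\cup\{s_i^{k+1}:i\in U\}.$$

Use the resulting map on all of $s^0,\dots,s^k$ in $U$.

Every $\psi$-term of $F$ is either unchanged or has the same map applied to both of its entries, because the values of $s^{k+1}$ on $U$ are fixed by the map. So no such term increases in expectation.

If $x_i=r_i^{k+1}$, then $s_i^0=s_i^{k+1}$ when level $k$ is processed, and $s_i^0$ does not move. Nothing moves when $q_k=1$, and otherwise $q_k^2\le\kappa/(S2^k)$. The total expected increase of the data term is therefore at most $2D/S$.

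Each entry of $s^k$ moves by at most $\sum_{j\ge k}\Delta_j/S\le\Delta_k$ in total. At the end, it is either a value of $s^{k+1}$ on $U$, or a multiple of $q_k$ within $2\Delta_k$ of the corresponding entry of $m_k$. By downward induction on $k$, the rounded vectors consist of states. Thus

$$\mathbb E\min F\le f^*_{\mathbb Z}+\big(\varepsilon/2+C\beta C_1/S\big)f(v),$$

and it suffices to take $S$ large. □

### 3.2. Removing the density bound

**Proposition 2.** *Under Assumption 1, an $\varepsilon$-improvement can be computed in $n\,b^{C_3}$ operations, where $C_3=C_3(\varepsilon,d,\beta)$.*

*Proof.* Let $K\ge16d\beta$. We assign weights to the dyadic cubes from small to large, and mark $Q$ when its weight $m(Q)$ is at least $K\ell(Q)^{d-1}$. A pixel has weight $\mu_i$. The weight of a larger cube is a sum over its children $Q'$: a marked child contributes $8d\beta\ell(Q')^{d-1}$, and an unmarked child contributes $m(Q')$.

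Let $P$ be the sum of $\ell(H)^{d-1}$ over all marked cubes $H$. Then $KP\le\sum_i\mu_i+8d\beta P$, so

$$\kappa P\le4f(v)/K. \tag{11}$$

Let $H$ be a marked cube or $\Omega$. Its *holes* are its maximal marked proper subcubes. Define $g^H$ and $v^H$ on $H$ to be zero in the holes and to agree with $g$ and $v$ elsewhere. This gives an instance $f^H$ of (1), which satisfies Assumption 1. If $H$ is a pixel, it is solved exactly.

Otherwise the instance satisfies Assumption 2 with constant $3K$. To see this, note that every edge costs at most $2\beta\kappa$. A dyadic cube $Q$ inside a hole has energy at most $4d\beta\ell(Q)^{d-1}$. Any other dyadic cube $Q\subset H$ has energy at most $m(Q)+4d\beta\ell(Q)^{d-1}$. Here $m(Q)\le2K\ell(Q)^{d-1}$, because $Q$ is either an unmarked pixel or has $2^d$ children that each contribute at most $K(\ell(Q)/2)^{d-1}$.

The edges on the boundaries of marked cubes cost at most $C\beta\kappa P$ in total. Restricting $v$, or an integer minimizer with entries in $[-A,A]$, therefore gives

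$$\sum_Hf^H(v^H)\le f(v)+C\beta\kappa P,\qquad \sum_H(f^H)^*_{\mathbb Z}\le f^*_{\mathbb Z}+C\beta\kappa P.$$

Compute an $\varepsilon/4$-improvement $x^H$ in each instance by Proposition 1, and let $\hat x$ equal $x^H$ on $H$ minus its holes. Then $f(\hat x)\le\sum_Hf^H(x^H)+C\beta\kappa P$. By (11), $\hat x$ is an $\varepsilon$-improvement when $K$ is large in terms of $\varepsilon$, $d$ and $\beta$. The instances have at most $n(L+1)$ pixels in total. □

### 3.3. Removing the bound on the price ratio

Now let $p<1$, let $N$ be a power of two, and assume (2). Let $v\in\mathbb Z^\Omega$ have entries in $[\min g,\max g]$. We split the grey values into groups of binary digits, so that the price of a jump varies by a bounded factor within each group.

Let $G$ be a large integer, and draw $\zeta$ uniformly from $\{0,\dots,G^2-1\}$. For $j\in\mathbb Z$, define the thresholds

$$a_{2j}=\zeta+jG^2,\qquad a_{2j+1}=a_{2j+2}-G.$$

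*Band $m$* is the interval $[a_m,a_{m+1})$. A given integer is a threshold with probability at most $2/G^2$, and a given real number lies in an odd band with probability $1/G$. For an integer $s$, put $[s]_m=s$ if $s\ne0$ and $\log_2\psi(s)$ lies in band $m$, and $[s]_m=0$ otherwise.

Put $\bar\delta=2^{\lceil b\rceil+4}$. Let $\delta_m$ be the least $\delta\in\{1,2,4,\dots,\bar\delta\}$ with $\psi(\delta)\ge2^{a_m}$, or $\bar\delta$ if there is none. Then

$$\delta_m>1\ \Rightarrow\ \psi(\delta_m/2)<2^{a_m},\qquad \delta_m<\bar\delta\ \Rightarrow\ \psi(\delta_m)\ge2^{a_m}. \tag{12}$$

Independently draw $\tau$ uniformly from $[1/4,3/4]$; only $O(b)$ of its bits will matter. For integers $t$ with $|t|\le2^{b+1}$, define

$$Q_mt=\delta_m\lfloor t/\delta_m+\tau\rfloor,\qquad D_mt=Q_mt-Q_{m+1}t.$$

We have $Q_mt=t$ when $\delta_m=1$, and $Q_mt=0$ when $|t|<\delta_m/4$. Hence $t=\sum_mD_mt$. Moreover, $D_mt\in\delta_m\mathbb Z$ and $|D_mt|\le2\delta_{m+1}$. Only $O(b)$ indices have $\delta_m<\delta_{m+1}$, and $D_m=0$ for all others.

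**Lemma 6.** *For integers $t,t'$ of modulus at most $2^{b+1}$,*

$$\mathbb E\sum_m\psi\big(D_mt-D_mt'-[t-t']_m\big)\le\frac C{G^2}\psi(t-t'),\qquad \mathbb E\Big(\sum_m\big|D_mt-[t]_m\big|\Big)^2\le\frac C{G^2}t^2.$$

*Proof.* We may assume $s=t-t'\ne0$. Put $z_m=\psi(s)2^{-a_m}$ and

$$e_m=Q_mt-Q_mt'-s\,1_{z_m\ge1}.$$

The $m$th error in the first sum is $e_m-e_{m+1}$.

If $z_m\ge1$, then $e_m=0$ when $\delta_m=1$, and $|e_m|\le\delta_m$ otherwise. By (12), $\psi(e_m)\le2\psi(s)/z_m$.

If $z_m<1$, then $e_m=0$ when $\delta_m=\bar\delta$. Otherwise $\delta_m>|s|$ and $e_m\in\{0,\pm\delta_m\}$, and $e_m\ne0$ with probability at most $2|s|/\delta_m$ given $\zeta$. By (3), $|s|/\delta_m\le(\psi(s)/\psi(\delta_m))^{1/p}$. Using (12) again,

$$\mathbb E_\tau\psi(e_m)\le2z_m^{1/p-1}\psi(s).$$

Because $p<1$, these bounds sum to at most $C\psi(s)$ over all integer positions of a threshold. This proves the first inequality.

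For the second inequality take $t'=0$. If $z_m\ge1$, then (3) and (12) give $|e_m|\le2|t|/z_m$. If $z_m<1$, then $e_m=0$ unless $\delta_m\le4|t|$, and in that case $z_m\ge1/4$ and $|e_m|\le4|t|$. So $\sum_m|e_m|$ is always at most $C|t|$, and its expectation is at most $C|t|/G^2$. □

**Proposition 3.** *In the setting of this subsection, an $\varepsilon$-improvement can be computed in $n\,b^{C_4}$ operations, where $C_4=C_4(\varepsilon,d,p)$.*

*Proof.* Put $r=v-g$ and

$$v^m=D_mv,\qquad g^m=D_mv-D_mr,\qquad f_m(x)=\|x-g^m\|^2+R(x).$$

Then $\sum_mg^m=g$. If $\delta_m<\delta_{m+1}$, then (12) gives $\psi(4\delta_{m+1})\le2^{G^2+3}\psi(\delta_m)$. After division of the grey values by $\delta_m$, the instance $f_m$ with iterate $v^m$ therefore satisfies Assumption 1 with $\beta=2^{G^2+3}$.

For each such even $m$, use Proposition 2 to compute a $1/G$-improvement $x^m\in\delta_m\mathbb Z^\Omega$ of $v^m$. For every other $m$, put $x^m=v^m$. The output is $\hat x=\sum_mx^m$.

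*The subproblems have small total value.* Let $u$ be an integer minimizer of $f$ with entries in $[\min g,\max g]$. Put $w=u-v$ and $u^m=D_mv+D_mw$. As before, $\|r\|^2+\|w\|^2+R(v)+R(w)\le Cf(v)$.

Take integers with $|s|\ge|s'|>0$. The numbers $\log_2\psi(s)$ and $\log_2\psi(s')$ lie in different bands with probability at most

$$2G^{-2}\Big(1+\log_2\frac{\psi(s)}{\psi(s')}\Big)\le2G^{-2}\Big(1+\log_2\frac{|s|}{|s'|}\Big).$$

In that event we use $\psi(s)+\psi(s')\le\psi(s+s')+2\psi(s')$ and $s^2+s'^2\le(s+s')^2+2|ss'|$. It follows that, for all integers $s,s'$,

$$\mathbb E\sum_m\psi([s]_m+[s']_m)\le\psi(s+s')+CG^{-2}\big(\psi(s)+\psi(s')\big),$$

$$\mathbb E\sum_m([s]_m+[s']_m)^2\le(s+s')^2+CG^{-2}(s^2+s'^2).$$

Apply the first inequality to $(v_i-v_j,\,w_i-w_j)$ on every edge, and the second to $(r_i,w_i)$ at every pixel. Lemma 6 replaces the brackets by digits, using subadditivity for the first and Minkowski's inequality for the second. Since $u^m-g^m=D_mr+D_mw$, we obtain

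$$\mathbb E\sum_mf_m(u^m)\le f^*_{\mathbb Z}+Cf(v)/G.$$

The same calculation with $w=0$ gives $\mathbb E\sum_mf_m(v^m)\le Cf(v)$. Because $u^m\in\delta_m\mathbb Z^\Omega$,

$$\mathbb E\sum_{m\text{ even}}f_m(x^m)\le f^*_{\mathbb Z}+Cf(v)/G. \tag{13}$$

Lemma 6, together with the probability $1/G$ of an odd band, also gives

$$\mathbb E\sum_{m\text{ odd}}R(v^m)+\mathbb E\Big\|\sum_{m\text{ odd}}D_mr\Big\|^2\le Cf(v)/G. \tag{14}$$

*The solutions can be added.* By subadditivity, $R(\hat x)\le\sum_mR(x^m)$. Write $\epsilon^m=x^m-g^m$. Its entries are multiples of $\delta_m$ of modulus at most $8\delta_{m+1}$.

Fix a pixel $i$, and let $m'$ be the largest even index with $\epsilon^{m'}_i\ne0$, if there is one. For even $m<m'$ with $\delta_m<\delta_{m+1}$, (3) and (12) give $\delta_{m+1}\le2^{1-G}\delta_{m'}$. These numbers $\delta_{m+1}$ are distinct powers of two. Hence

$$\Big\|\sum_{m\text{ even}}\epsilon^m\Big\|^2\le(1+C2^{-G})\sum_{m\text{ even}}\|\epsilon^m\|^2.$$

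Finally,

$$\|\hat x-g\|^2\le(1+G^{-1/2})\Big\|\sum_{m\text{ even}}\epsilon^m\Big\|^2+(1+G^{1/2})\Big\|\sum_{m\text{ odd}}D_mr\Big\|^2.$$

Combining these bounds with (13) and (14) yields $\mathbb Ef(\hat x)\le f^*_{\mathbb Z}+CG^{-1/2}f(v)$. Take $G\ge(C/\varepsilon)^2$. □

### 3.4. The approximation scheme

**Theorem 2.** *Consider problem (1) with any side length $N$ and with $b$ as in (2), and let $\varepsilon\in(0,1)$.*

*(1) If $0<p<1$, a randomized algorithm computes $x\in\mathbb R^\Omega$ with*

$$\mathbb Ef(x)\le(1+\varepsilon)f^*$$

*in at most $n\,b^{C(\varepsilon,d,p)}$ operations. This includes the Potts model.*

*(2) If $0<p\le1$, $g\in\{0,\dots,A\}^\Omega$ and $\psi(A)\le\beta\psi(1)$, a randomized algorithm computes $x\in\{0,\dots,A\}^\Omega$ with $\mathbb Ef(x)\le(1+\varepsilon)f^*_{\mathbb Z}$ in at most $n\,b^{C(\varepsilon,d,\beta)}$ operations. One may always take $\beta=A$.*

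*Proof.* It suffices to obtain the factor $1+C\varepsilon$ for small $\varepsilon$. If $g$ is constant, return $g$. Otherwise some edge has $|g_i-g_j|\ge1$. On that edge, either $|x_i-x_j|\ge1/2$, or the two data terms sum to at least $1/8$. Thus

$$f^*\ge2^{-b-3},\qquad f(g)\le d\,2^{3b+1}. \tag{15}$$

First let $N$ be a power of two. For part (1), Lemma 1 shows that restricting to $2^{-a}\mathbb Z^\Omega$ raises the minimum by at most $n4^{-a}$. By (15), this is at most $\varepsilon f^*$ for some $a=O(b+\log(1/\varepsilon))$. Multiplying the grey values by $2^a$ and the objective by $4^a$ gives another instance of (1), with size parameter $O(a+b)$. In both parts it therefore suffices to approximate $f^*_{\mathbb Z}$.

Start from $v^{(0)}=g$ and compute successive $\varepsilon$-improvements, by Proposition 3 for part (1) and by Proposition 2 for part (2). Then

$$\mathbb Ef(v^{(t)})\le\frac{f^*_{\mathbb Z}}{1-\varepsilon}+\varepsilon^tf(g).$$

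By (15), a number of iterations proportional to the size parameter is enough.

For general $N$, take a power of two $N'\in[N/\varepsilon,2N/\varepsilon)$, and extend $g$ by reflection to the cube of side $N'$. Put $m=\lfloor N'/N\rfloor$. A reflected minimizer has no jumps across the seams, so the enlarged problem has minimum at most $(m+1)^d$ times the original one. Any solution of the enlarged problem contains $m^d$ disjoint copies of the original domain, and we return the best of them. This loses a factor $(1+1/m)^d\le1+C\varepsilon$.

The last sentence of part (2) follows from (3). □

**Remark 1.** Run the algorithm $t$ times with accuracy $\varepsilon/2$, and keep the best output. By Markov's inequality, its value is within a factor $1+\varepsilon$ of the minimum with probability at least $1-2^{-t}$.

## 4. Conclusions

For denoising on a cubic grid of any fixed dimension, the global minimum with a Potts or non-Lipschitz concave penalty $\varphi(|t|^p)$, $p<1$, can be approximated to any fixed relative accuracy in near-linear time. Subadditivity of the penalty, which Bian and Chen [6] use to prove hardness for arbitrary matrices, here supports the sampling and the dynamic program. The geometric input is Theorem 1.

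The exponent of $b$ is very large, so the result classifies the problem and does not yet give a practical method. The proof uses the identity operator in the data term and equal weights on the edges. It does not cover blurring operators, isotropic discretizations of the gradient, or real grey values with a general $\varphi$ when $p=1$.
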